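# Optimal approximation of maximum feasible subsystems built from finitely many inequalities or homogeneous linear relations

Claude

*Autonomous unpublished manuscript*

## Abstract

For a finite set Γ of linear relations with rational coefficients, Max FLS(Γ) asks for real values that satisfy as many constraints as possible in a system built from Γ. We characterize its approximability in two cases. In the first, Γ consists of inequalities, disequations and equations in at most two variables, homogeneous or not. In the second, it consists of arbitrary Boolean combinations of homogeneous relations. In both cases there is a constant $\rho_\Gamma$, the limiting gap of a semidefinite relaxation, such that every larger ratio is achievable in polynomial time and every smaller ratio is NP-hard. The hardness uses the Unique Games Theorem. The algorithm only outputs values from a finite set that depends on Γ and on the accuracy.

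The main step compresses an arbitrary real solution into a slightly inconsistent semidefinite solution over a fixed finite alphabet. This step provably fails for inhomogeneous equations in three variables, and that case remains open.

## 1. Introduction

Given a system of linear relations of the types $=,\ge,>,\ne$, the problem Max FLS asks for a real vector satisfying as many of them as possible. We study the version in which a finite set Γ of relations, such as $\{x+y>2z\}$ or $\{x+y\ge1,\ 2x<y+z-3\}$, is fixed in advance. Each constraint applies a member of Γ to some of the variables. Thus the coefficients and the length of the constraints are bounded, but the variables range over all of $\mathbb R$.

Amaldi and Kann [1] classified many variants of Max FLS by approximability class, with particular attention to homogeneous systems and to coefficients that take few values. They gave a 2-approximation for inequalities and asked whether better algorithms exist. Arora, Babai, Stern and Sweedyk [2] independently obtained hardness results for equations.

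For unrestricted inequalities the factor 2 is optimal, as shown by Feldman, Gopalan, Khot and Ponnuswami [7] and by Guruswami and Raghavendra [9]. The latter also excluded every constant factor for equations in three variables [10]. In these reductions the set of relations is not fixed, so they do not determine the best ratio for a given Γ. Jonsson and Thapper [11] and Bodirsky, Mamino and Viola [4] studied fixed sets of linear relations from the viewpoint of exact solvability.

Over a finite domain, Raghavendra [16] proved that a semidefinite program gives the best ratio for every set of relations, assuming Khot's Unique Games Conjecture [12]. Guruswami, Håstad, Manokaran, Raghavendra and Charikar [8] showed under the same assumption that a random ordering is optimal for all ordering constraints. Chatziafratis and Makarychev [6] obtained an analogue for constraints on trees. A proof of the conjecture has recently been given in a preprint [15]. Our hardness results use it as a black box, and can also be read as conditional on the conjecture.

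These results do not cover linear relations. An optimal solution may need arbitrarily many distinct values of exponential size, so Raghavendra's program cannot be written down. A random assignment is in general not optimal either, since all Boolean constraint problems are special cases.

Our main result, Theorem 8, gives a sharp approximation threshold for every Γ made of inequalities, disequations and equations in at most two variables. It does the same for every homogeneous Γ, where equations of any length and arbitrary Boolean combinations are allowed. This answers the question of [1] for each fixed set of inequalities. It also shows that unbounded precision does not improve the worst-case ratio, unless P = NP.

The hardness reduction follows [8, 16], and the rounding follows Raghavendra and Steurer [17]. What is new is the relaxation that connects them. We let the local distributions of the semidefinite program disagree with its vectors by δ in operator norm. The reduction tolerates an error δ that does not depend on the alphabet (Theorem 1). Conversely, for each δ one finite alphabet serves all instances (Theorems 5 and 6). The proof of this last fact perturbs a solution at many scales, both real and $p$-adic.

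Section 2 defines the relaxation and the threshold, and Section 3 proves the lower bound. Sections 4 and 5 construct the finite alphabet for homogeneous systems and for inequalities. Section 6 gives the algorithm and the main theorem. Section 7 lists open questions. The appendix evaluates the threshold for two families and shows where the method stops.

## 2. Relaxations and thresholds

**Definition 1.** A *language* is a finite set Γ of nonempty relations $R\subseteq\mathbb R^k$, each a Boolean combination of conditions $\ell(x)=0$, $\ell(x)\ge0$ and $\ell(x)>0$. The $\ell$ are affine forms with integer coefficients, called the *defining forms*. The language is *admissible* if it has one of the following types.

- **(I)** Every relation is a disjunction of inequalities, strict or not, and of equations in at most two variables.
- **(H)** Every defining form is homogeneous.

Dummy arguments allow us to use a single arity $k$. A disequation is a disjunction of two inequalities. Type (H) also covers nonnegative variables (replace $x$ by $|x|$) and Boolean variables (read $x>0$ as true).

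An instance $I$ has a set $V$ of variables and a list of constraints $C=(R;v_1,\dots,v_k)$ with weights summing to 1. The variables of a constraint are distinct; repetitions can be handled by enlarging Γ. We write $x_C=(x_{v_1},\dots,x_{v_k})$, and $\mathrm{opt}(I)$ for the largest weight satisfied by some $x\in\mathbb R^V$. Assigning independent random values from a suitable finite set shows that $\mathrm{opt}(I)\ge c_\Gamma$ for a constant $c_\Gamma>0$.

**Definition 2.** A *δ-solution* of $I$ over a finite alphabet $A\subset\mathbb R$ consists of:

- for each variable $v$, a distribution $\mu_v$ on $A$ and pairwise orthogonal vectors $u_{v,a}$, $a\in A$, with $\|u_{v,a}\|^2=\mu_v(a)$;
- for each constraint $C$, a distribution $\lambda_C$ on $A^k$ with marginals $\mu_{v_1},\dots,\mu_{v_k}$.

Writing $U_v\varphi=\sum_a\varphi(a)u_{v,a}$, we require for all $i\neq j$ and $\varphi,\psi:A\to\mathbb R$ that

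$$\big|\mathbb E_{a\sim\lambda_C}\varphi(a_i)\psi(a_j)-\langle U_{v_i}\varphi,U_{v_j}\psi\rangle\big|\le\delta\,\|\varphi\|_{L^2(\mu_{v_i})}\|\psi\|_{L^2(\mu_{v_j})}.\tag{1}$$

Its *value* is the weighted average of $\lambda_C(R)$. The supremum of the values over all finite alphabets is $\mathrm{sdp}_\delta(I)$.

Let Δ be the matrix of the bilinear form in (1). Then (1) says that the symmetric block matrix with diagonal blocks $\delta\,\mathrm{diag}\,\mu_{v_i}$ and $\delta\,\mathrm{diag}\,\mu_{v_j}$ and off-diagonal block Δ is positive semidefinite. For fixed $A$, finding the best δ-solution is therefore a semidefinite program.

**Definition 3.** The *threshold* and the *curve* of Γ are

$$\rho_\Gamma=\inf_{\delta>0}\ \sup_J\frac{\mathrm{sdp}_\delta(J)}{\mathrm{opt}(J)},\qquad s_\Gamma(c)=\sup_{\delta>0}\ \inf\{\mathrm{opt}(J):\mathrm{sdp}_\delta(J)\ge c-\delta\},$$

where $J$ ranges over all instances and $0<c\le1$.

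Our δ-solutions will come from random assignments.

**Definition 4.** Random tuples $y$ and $z$ are *δ-close* if $y_i$ and $z_i$ have the same law for each $i$, and for all $i\ne j$ and all real functions $\varphi,\psi$,

$$|\mathbb E\varphi(z_i)\psi(z_j)-\mathbb E\varphi(y_i)\psi(y_j)|\le\delta\,\|\varphi(y_i)\|_2\,\|\psi(y_j)\|_2.$$

Closeness is preserved by repeating coordinates and by applying a function to each coordinate. It is preserved by mixtures, by the Cauchy–Schwarz inequality, and by limits over a fixed finite alphabet.

Suppose $y\in A^V$ is random, and each constraint $C$ has a tuple $z^C$ that is δ-close to $y_C$. We obtain a δ-solution by letting $\lambda_C$ be the law of $z^C$ and $u_{v,a}$ the indicator of the event $y_v=a$. The choice $z^C=y_C$ is always allowed, and we make it when no other is specified.

## 3. Hardness of Max FLS(Γ)

A *unique game* is a bipartite graph with a permutation π of $\{1,\dots,L\}$ on each edge $(u,w)$. A labelling satisfies the edge if π maps the label of $u$ to that of $w$. The Unique Games Theorem [15] states that for every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish games in which a fraction $1-\zeta$ of the edges can be satisfied from games in which at most a fraction ζ can.

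For a function $g$ on $(A^L,\mu^L)$, the influence $\mathrm{Inf}_l(g)$ is its expected variance in coordinate $l$. The operator $T_\rho$ resamples each coordinate with probability $1-\rho$. We use two facts from Mossel, O'Donnell and Oleszkiewicz [14].

- **(M1)** Given μ, $0<\rho<1$ and $\kappa>0$, there is $\tau>0$ such that every $g:A^L\to[0,1]$ with all influences at most τ satisfies $\langle g,T_\rho g\rangle\le(\mathbb Eg)^{2/(1+\rho)}+\kappa$. This is their Theorem 4.4 combined with Gaussian hypercontractivity.
- **(M2)** Let $P$ be a multilinear polynomial of degree $d$ in independent orthonormal ensembles, each either Gaussian or defined on $(A,\mu)$. Then $\|P\|_3\le K_\mu^d\|P\|_2$ for a constant $K_\mu$ (their Section 3.2).

The point of the next theorem is that δ is chosen before the alphabet.

**Theorem 1.** *For every language Γ and $\varepsilon>0$, all sufficiently small $\delta>0$ have the following property. If an instance $J$ has a δ-solution of value $c$ over some finite alphabet, then it is NP-hard to distinguish instances with $\mathrm{opt}\ge c-\varepsilon$ from instances with $\mathrm{opt}\le\mathrm{opt}(J)+\varepsilon$.*

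**Proof.** We reduce from unique games. It suffices to obtain errors $O(\varepsilon)$, with constants depending only on Γ. Put $T=T_{1-\varepsilon}$. For $0\le g\le1$ we have $\sum_l\mathrm{Inf}_l(Tg)\le\max_j j(1-\varepsilon)^{2j}\le1/\varepsilon$.

*The reduction.* The new variables are the triples $(w,v,a)$, where $w$ is a right vertex of the game, $v$ is a variable of $J$, and $a\in A^L$. Define $a^\pi$ by $a^\pi_{\pi(l)}=a_l$. A random constraint is produced as follows.

1. Let $u$ be the left end of a random edge. Choose $k$ independent edges $(u,w_i)$, with permutations $\pi_i$.
2. Choose $C=(R;v_1,\dots,v_k)$ from $J$. Choose $a^1,\dots,a^k\in A^L$ whose $L$ columns are independent with law $\lambda_C$.
3. Obtain $b^i$ from $a^i$ by resampling each entry from $\mu_{v_i}$ with probability $1-(1-\varepsilon)^2$.
4. Apply $R$ to the variables $(w_i,v_i,(b^i)^{\pi_i})$.

The weights can be rounded and replaced by repetitions at arbitrarily small cost. Given a labelling of value $1-\zeta$, assign to $(w,v,a)$ the entry of $a$ at the label of $w$. This satisfies weight at least $c-k\zeta-2k\varepsilon$.

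Now suppose the game has value at most ζ, and let $f$ be any real assignment. We choose constants $r,\delta,d,\tau,\zeta$ in this order. Only the last three depend on $J$ and its δ-solution.

*Buckets.* By cutting at quantiles, every distribution on $\mathbb R$ gives a partition into at most $r$ points and at most $r$ open intervals of mass at most $1/r$. We call the parts buckets, as in [8].

Fix $u$. Let $\Phi_v(a)$ be the law of $f(w,v,a^\pi)$ for a random edge at $u$, and let $m_v$ be its average over $a\sim\mu_v^L$. For each bucket $B$ of $m_v$ put $g_{v,B}(a)=\Phi_v(a)(B)$. Call $u$ *influential* if $\mathrm{Inf}_l(Tg_{v,B})>\tau$ for some $v,B,l$.

*Few vertices are influential.* Let the list of $w$ contain every $l$ for which some $v$ and some interval $B$ satisfy $\mathrm{Inf}_l(T1[f(w,v,\cdot)\in B])\ge\tau/2$. Using finer quantiles, each such indicator is within $\sqrt{\tau/8}$ in $L^2$ of one of $O(\tau^{-2})$ indicators that depend only on $w$ and $v$. For that indicator the corresponding influence is at least $\tau/8$. Hence the size of the lists is bounded independently of $L$.

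If $u$ is influential at $l$, convexity of influences shows that $\pi(l)$ is on the list of $w$ for a fraction at least $\tau/2$ of the edges at $u$. Label such a $u$ by $l$, and label each $w$ at random from its list. Since the game has value at most ζ, for small ζ the vertex $u$ is influential with probability at most ε. From now on we fix a vertex $u$ that is not influential.

*Only the bucket matters.* Given $C$ and $a^1,\dots,a^k$, the $k$ values read are independent, with laws $T^2\Phi_{v_i}(a^i)$. Replace these laws, one at a time, by

$$\sum_B T^2g_{v_i,B}(a^i)\;m_{v_i}(\cdot\mid B).$$

For a bucket of mass zero the conditional law is chosen arbitrarily.

Let $N$ be the number of defining forms. When all but one argument of $R$ are fixed, all but $N$ buckets lie entirely inside or entirely outside the resulting subset of $\mathbb R$. The old and new laws give each bucket the same mass. So one replacement costs at most $N\max_B T^2g_{v_i,B}(a^i)$, where $B$ ranges over the open buckets. Apply (M1) to $Tg_{v,B}$ with $\rho=(1-\varepsilon)^2$ and $\kappa=r^{-2}$. For small τ,

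$$\Big(\mathbb E\max_B T^2g_{v,B}\Big)^2\le\sum_B\|T^2g_{v,B}\|_2^2\le r^{-(1-\rho)/(1+\rho)}+r^{-1}.$$

We choose $r$ so that this is at most $\varepsilon^2$.

Pad the number of buckets to $2r$. Let Π be a smooth map from $\mathbb R^{2r}$ to the probability simplex, with bounded derivatives, that moves points of the simplex by at most ε in $\ell_1$. A mollified nearest-point projection will do. Define

$$\Psi_C(p_1,\dots,p_k)=\sum_{B_1,\dots,B_k}\ \prod_i\Pi(p_i)_{B_i}\cdot\Big(\bigotimes_i m_{v_i}(\cdot\mid B_i)\Big)(R).$$

Its partial derivatives up to order three are bounded by some $M=M(k,r,\varepsilon)$. Let $P_v$ be the part of degree at most $d$ of $(T^2g_{v,B})_B$. Truncation changes each component by at most $(1-\varepsilon)^d$ in $L^2$. So for large $d$, the weight satisfied at $u$ is within $O(\varepsilon)$ of

$$\mathbb E_C\,\mathbb E\,\Psi_C\big(P_{v_1}(a^1),\dots,P_{v_k}(a^k)\big).\tag{2}$$

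*Passing to Gaussians.* Write $P_v$ as a multilinear polynomial in the variables $\varphi(a_l)$, where φ ranges over an orthonormal basis of the mean-zero functions in $L^2(\mu_v)$. Let $\gamma_1,\dots,\gamma_L$ be independent standard Gaussian vectors. For $l=1,\dots,L$ in turn, replace all the variables $\varphi(a^i_l)$ by $\langle U_{v_i}\varphi,\gamma_l\rangle$.

At step $l$, expand $\Psi_C$ by Taylor's formula in the terms that contain coordinate $l$. The expectations of the terms of order zero and one do not change. Nor do those of the second-order terms within one argument $i$. For $i\ne j$, the covariance matrix changes by at most δ in operator norm, by (1). The second-order error is therefore at most

$$2rkM\delta\sum_{i,B}\mathrm{Inf}_l(P_{v_i,B}).$$

Its sum over $l$ is at most $(2rk)^2M\delta/\varepsilon$. This is at most ε as soon as $\delta\le\varepsilon^2/((2rk)^2M)$, a bound that depends only on Γ and ε.

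By (M2), the remainders sum to at most a constant independent of $L$ and τ times

$$\sum_{l,i,B}\mathrm{Inf}_l(P_{v_i,B})^{3/2}\le2rk\sqrt\tau/\varepsilon.$$

So for small τ they contribute at most ε.

The Gaussian version of (2) is the expected value of a random assignment to $J$. Draw $\gamma_1,\dots,\gamma_L$ once. Then, independently for each $v$, draw a bucket $B$ from $\Pi(P_v)$ and a value from $m_v(\cdot\mid B)$. This expected value is at most $\mathrm{opt}(J)$. Hence $f$ satisfies weight at most $\mathrm{opt}(J)+O(\varepsilon)$. □

## 4. Finite alphabets for homogeneous systems

### 4.1. Free cones

A *free cone* is a nonempty set $K\subseteq\mathbb R_{>0}^m$, defined by finitely many homogeneous rational equations and strict inequalities, on which no two coordinates are proportional. It is open in its linear span $W$, and $W$ projects onto every pair of coordinates. Throughout this subsection we fix a finite family $\mathcal K$ of free cones.

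Let $\mathbb F$ be $\mathbb R$ or a $p$-adic field $\mathbb Q_p$. Accordingly, let $G$ be the multiplicative group $\mathbb R_{>0}$ or $\mathbb Q_p^\times$, and let $\varpi$ be $2$ or $1/p$. The *level* of $g\in G$ is $\lfloor\log|g|/\log|\varpi|\rfloor$. We write $W_{\mathbb F}$ for the solution space over $\mathbb F$ of the equations of $W$.

**Lemma 2.** *Let $\delta>0$. For each $K\in\mathcal K$ there is a finite list of* basic *distributions on $W_{\mathbb F}$. Each has a density, is supported in a compact subset of $G^m$, and is concentrated on $K$ if $\mathbb F=\mathbb R$.*

*Moreover, to every finite family $(b_v)$ of positive rationals one can associate a random family $(\hat y_v)$ in $G$ with the following property. If $v_1,\dots,v_m$ are distinct and $(b_{v_1},\dots,b_{v_m})\in K$, then some mixture $\hat z$ of basic distributions satisfies*

$$|\mathbb E\chi(\hat z_i/\hat z_j)-\mathbb E\chi(\hat y_{v_i}/\hat y_{v_j})|\le\delta\tag{3}$$

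*for all $i\ne j$ and all continuous characters χ of $G$.*

**Proof.** We first obtain an error $O(\varepsilon)$ in (3) on a given compact set $X$ of nontrivial characters.

The normalized Haar measure on $\{g:1/|\varpi|\le|g|\le|\varpi|\}$ has Fourier transform of modulus less than 1 at every nontrivial character, since its support contains 1 and generates $G$. So some convolution power ν of it has Fourier transform of modulus at most ε on $X$. We now choose a small $\zeta>0$, large integers $M_0$ and $M$, and $\Theta\in G$ of large absolute value, in this order.

*The family $\hat y$.* Cut the levels into blocks of $M$ consecutive integers, with a uniformly random offset. If $g$ lies in the $j$th block, put $\tilde g=g\varpi^{-jM}$. These normalized elements lie in a fixed compact set. Let the $\gamma_j$ be independent with law ν. Let the $n_v$ be independent and Haar-uniform on $\{|g-1|\le\zeta\}$. If $b_v$ lies in block $j$, put

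$$\hat y_v=\gamma_j\,\tilde b_v\,n_v.$$

*Parameters without cancellation.* Write $b=(b_1,\dots,b_m)$ for the given point of $K$. We claim that $b=Qu$ with $u\in G^d$, where $Q$ comes from a finite list of rational matrices with column space $W$, and

$$Q_{ie}\ne0\ \Longrightarrow\ |u_e|=O(|b_i|).\tag{4}$$

The constants here and in $O(\zeta)$ below depend only on $\mathcal K$ and $\mathbb F$.

If $\mathbb F=\mathbb R$, let the columns of $Q$ generate the extreme rays of the closure of $K$. They are nonnegative, and $K=Q\,\mathbb R^d_{>0}$. If $\mathbb F=\mathbb Q_p$, sort the coordinates by increasing $|b_i|$ and greedily choose a basis of the coordinate functions on $W$. Let $u$ consist of the chosen coordinates of $b$. Every other coordinate is a rational combination of earlier chosen ones, which gives (4).

Call the offset *good* if any two of the numbers $b_i,u_e$ that lie in different blocks have levels at least $M_0$ apart. For large $M$ this has probability at least $1-\varepsilon$. Assume it holds and $M_0$ is large. By (4), the sum $b_i=\sum_eQ_{ie}u_e$ has no term from a block higher than that of $b_i$. The terms from the block of $b_i$ add up to $b_i(1+O(\zeta))$.

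*The tuple $\hat z$.* Number the blocks that contain some $u_e$ as $1,2,\dots$ in increasing order, and let $r(e)$ be the number of the block of $u_e$. Choose $u'_e$ from a fixed finite net with $|u'_e/\tilde u_e-1|\le\zeta$. With fresh independent $\gamma_r$ and $n_e$ as above, put

$$\hat u_e=\Theta^{r(e)}\gamma_{r(e)}\,u'_e\,n_e,\qquad\hat z=Q\hat u.$$

The law of $\hat z$ is determined by $Q$, $r(\cdot)$ and $u'$, so finitely many laws occur. These are the basic distributions. Each has a density on $W_{\mathbb F}$, and lies on $K$ in the real case. For a bad offset we use the law obtained from any good one.

For large $|\Theta|$ the terms from lower blocks are negligible. So if $b_i$ lies in the block numbered $r$, then always

$$\hat z_i=\Theta^r\gamma_r\,\tilde b_i\,(1+O(\zeta)).$$

In particular the support is compact in $G^m$.

If $b_i$ and $b_j$ share a block, both ratios in (3) equal $(b_i/b_j)(1+O(\zeta))$. Otherwise, each is a constant times $(\gamma/\gamma')(1+O(\zeta))$, where γ and γ′ are independent with law ν. The characters in $X$ are equicontinuous. Hence for small ζ the difference in (3) is $O(\varepsilon)$ on $X$.

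*All characters.* All ratios in this construction lie in one compact subset of $G$. So both expectations in (3) are within ε of 1 on an open neighbourhood of the trivial character.

Under each basic distribution, $\hat z_i/\hat z_j$ has a density because $K$ is free. The ratio $\hat y_{v_i}/\hat y_{v_j}$ contains the independent factor $n_{v_i}$, which also has one. By the Riemann–Lebesgue lemma, both expectations have modulus at most ε outside a compact set of characters.

Thus there is a compact set $X'\supseteq X$ of nontrivial characters, independent of $b$, such that the difference is $O(\varepsilon)$ except on $X'\setminus X$. Repeat the construction with $X'$ in place of $X$, for $\lceil1/\varepsilon\rceil$ stages in all, and use a uniformly random stage. A character is exceptional in at most one stage. So (3) holds for small ε. □

We now make these distributions finite. This is where the $p$-adic fields are needed. On the integer points of $x+y=2z$, for example, the parities of $x$ and $y$ are correlated, and such correlations must be reproduced as well.

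**Proposition 3.** *For every $\delta>0$ there is a finite $A\subset\mathbb Q_{>0}$ with the following property. To every finite family $(b_v)$ of positive rationals one can associate a random family $(y_v)$ in $A$. If $v_1,\dots,v_m$ are distinct and $(b_{v_1},\dots,b_{v_m})\in K\in\mathcal K$, then some tuple that is δ-close to $(y_{v_1},\dots,y_{v_m})$ lies in $K$ with probability at least $1-\delta$.*

**Proof.** The case $m=1$ is trivial. It suffices to obtain errors $O(\delta)$, with $\delta<1$.

For each $K$ fix a rational matrix $Q$ whose columns are a basis of $W$. Choose a nonempty finite set $S$ of primes, and let $\mathbb Z_S=\mathbb Z[1/p:p\in S]$. Take $S$ so large that each $Q$ has entries in $\mathbb Z_S$, and every two rows of $Q$ contain a $2\times2$ minor that is a unit of $\mathbb Z_S$.

The ring $\mathbb Z_S$ is a lattice in $\mathbb Q_S=\mathbb R\times\prod_{p\in S}\mathbb Q_p$, with fundamental domain $E=[0,1)\times\prod_{p\in S}\mathbb Z_p$. If $P$ is the product of the primes in $S$, the rationals $c_n=P^n/(P^{2n}+1)$ tend to 0 in $\mathbb Q_S$.

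Apply Lemma 2 independently in each factor of $\mathbb Q_S$, with error $\delta/(|S|+1)$. We obtain $\hat y$ and $\hat z$ with entries in the product $\mathbb G$ of the groups $G$, and (3) holds for all characters of $\mathbb G$. There are still finitely many basic distributions, namely the products.

*Random scaling.* Factor each group $G$ by the powers of $\varpi^N$, for a large $N$. The quotient of $\mathbb G$ is compact, and is represented by the set Ω of elements whose levels all lie in $[0,N)$. Let $t$ be Haar-uniform on Ω. Let $y'_v$ and $z'_i$ be the representatives of $t\hat y_v$ and $t\hat z_i$. All of them are uniform on Ω. Fourier expansion on the quotient gives

$$\mathbb E\varphi(z'_i)\psi(z'_j)=\sum_\chi\hat\varphi(\chi)\overline{\hat\psi(\chi)}\;\mathbb E\chi(\hat z_i/\hat z_j),$$

and similarly for $y'$. By (3) and Parseval's identity, $z'$ is δ-close to $(y'_{v_i})_i$.

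For each basic distribution, $z'=t\hat z$ with probability tending to 1 as $N\to\infty$. Write $t\hat z=Qu$. Then $u\in\mathbb Q_S^d$ has a compactly supported density.

*Rounding.* Fix $N$, and let $c=c_n$ with $n$ large. Let $[a]$ denote the point of $c\mathbb Z_S$ with $a-[a]\in cE$, applied to vectors coordinatewise. Put

$$y_v=[y'_v],\qquad z=Q[u].$$

These take values in a finite set $A$ of positive rationals. The tuple $[z']$ is δ-close to $(y_{v_i})_i$. Since $K$ is open in $W$, the probability that $z\in K$ tends to 1 as $n\to\infty$.

Let $B$ consist of two rows of $Q$. We claim that the total variation distance between $B[u]$ and $[Bu]$ tends to 0. Write $u=[u]+ce$ with $e\in E^d$. The density of $u$ is approximated in $L^1$ by its averages over the cells. So up to $o(1)$ in total variation, $e$ is uniform and independent of $[u]$.

We have $[Bu]=B[u]+c\,q(e)$, where $q(e)$ ranges over a finite subset of $\mathbb Z_S^2$ that does not depend on $n$. By the choice of $S$, we can write $q(e)=Bw(e)$ with $w(e)$ in a fixed finite subset of $\mathbb Z_S^d$. Thus $[Bu]=B([u]+c\,w(e))$. For fixed $w$, the law of $[u]+cw=[u+cw]$ is within $o(1)$ of that of $[u]$, by continuity of translation in $L^1$. This proves the claim.

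Consequently, for each basic distribution, the signed measure

$$\Delta_{ij}=\mathrm{law}(z_i,z_j)-\mathrm{law}([z'_i],[z'_j])$$

can be given arbitrarily small total variation, by choosing first $N$ and then $n$.

*Absorbing the error.* Add up the marginals of $|\Delta_{ij}|$ over all cones, basic distributions and pairs. This is a finite sum, so we can make its mass at most $\delta^2$. It is then bounded by $\delta^2\xi$ for some distribution ξ on $A$. For mixtures too, both marginals of $|\Delta_{ij}|$ are at most $\delta^2\xi$. If μ is the common law of the $y_v$ and $\mu_i$ is the law of $z_i$, it follows that $|\mu_i-\mu|\le\delta^2\xi$.

With probability δ, replace the whole family $y$ by independent samples from ξ. With probability δ, replace the whole tuple $z$ by independent samples from

$$\xi_i=\xi+\frac{1-\delta}{\delta}(\mu-\mu_i).$$

These are distributions, since $|\xi_i-\xi|\le\delta\xi$. All marginals now equal $\bar\mu=(1-\delta)\mu+\delta\xi$.

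The difference between the new pair laws has two parts. One is $1-\delta$ times the difference between the pair laws of $[z']$ and of the old $y$. It contributes at most δ in Definition 4. The other is

$$(1-\delta)\Delta_{ij}+\delta(\xi_i\otimes\xi_j-\xi\otimes\xi).$$

The marginals of its absolute value are at most $4\delta^2\xi\le4\delta\bar\mu$. By the Cauchy–Schwarz inequality it contributes at most $4\delta$. □

For some cones the family $b$ can be dispensed with.

**Corollary 4.** *Suppose that each $K\in\mathcal K$ contains the points $(1+cd_1,\dots,1+cd_m)$ for all $c>0$, where the $d_i$ are positive rationals depending on $K$. For every $\delta>0$ there is a finite $A\subset\mathbb Q_{>0}$ and, for every finite $V$, a random $t\in A^V$ with the following property. For every $K$ and all distinct $v_1,\dots,v_m$, some tuple that is δ-close to $(t_{v_i})_i$ lies in $K$ with probability at least $1-\delta$.*

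**Proof.** Let $t$ be the family that Proposition 3 associates with $b\equiv1$. Keep all parameters of the construction fixed, and apply it to $b_i=1+c_nd_i$ as $n\to\infty$. Eventually these numbers have level 0 in every factor of $\mathbb Q_S$. Then $\hat y_i$ differs from its value for $b\equiv1$ only by the factor $b_i\to1$. The independent factors $n_i$ absorb this up to $o(1)$ in total variation. The later steps do not depend on $b$, so the law of $y$ converges to that of $(t_{v_i})_i$. Take a limit point of the laws of the δ-close tuples. □

Apply this to the cones $\{z>0:z_i>z_j\text{ for all }j\ne i\}$, and replace the $n$th smallest element of $A$ by $N^n$ for a large integer $N$. We obtain a random family $t$ with values in a finite subset of $[1,\infty)$. For any $k$ distinct indices and any position $i$, some δ-close tuple $t'$ has $t'_i\ge Nt'_j$ for all $j\neq i$, with probability at least $1-\delta$. When we choose this tuple, we say that *position $i$ dominates*.

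### 4.2. General homogeneous relations

It remains to remove proportional coordinates. We use the fact that solvable groups are amenable: for finitely many elements γ of such a group and $\varepsilon>0$, there is a nonempty finite set $F$ with

$$|F\cap F\gamma|\ge(1-\varepsilon)|F\cup F\gamma|\quad\text{for each }\gamma.\tag{5}$$

We also use Broder's device [5] of selecting the first element of a set in a random order.

**Theorem 5.** *Let Γ have type (H) and let $\delta>0$. There is a finite $A\subset\mathbb Q$ such that every instance $I$ has a δ-solution over $A$ of value at least $\mathrm{opt}(I)-\delta$.*

**Proof.** Let ε be small, and let $\mathcal L(H)$ be the set of linear forms in $k$ variables with integer coefficients of absolute value at most $H$. Choose $H_1\geq1$ so that $\mathcal L(H_1)$ contains the defining forms.

Given $H_h$, consider the finitely many subspaces cut out by subsets of $\mathcal L(H_h)$. Two coordinates are *tied* on such a subspace if they are proportional on it and neither is identically zero. Choose $F_h\subset\mathbb Q_{>0}$ satisfying (5) for the absolute values of all ratios of tied coordinates. Choose $H_{h+1}\ge H_h$ so that every form $gz_i\pm g'z_j$, with $i\ne j$ and $g,g'\in F_h$, has a nonzero multiple in $\mathcal L(H_{h+1})$.

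Let $x$ be an optimal assignment. We may take it rational, since a feasible rational system of linear equations and inequalities has a rational solution. Choose $h$ uniformly from $1,\dots,\lceil k/\varepsilon\rceil$, and order the finite set $\bigcup_vF_h|x_v|$ at random. If $x_v\ne0$, let $b_v$ be the first element of $F_h|x_v|$, and write $x_v=r_vb_v$. The factors $r_v$ come from a fixed finite set.

For a constraint $C$, let $Z_h$ be the subspace cut out by the forms of $\mathcal L(H_h)$ that vanish at $x_C$. Call $C$ *good* if $Z_h=Z_{h+1}$ and coordinates tied on $Z_h$ have the same $b_v$. The chain $Z_1\supseteq Z_2\supseteq\cdots$ drops at most $k$ times. Together with (5), this shows that $C$ is good with probability $1-O(\varepsilon)$. Fix the random choices so that good constraints have weight $1-O(\varepsilon)$.

Let $C$ be good and satisfied by $x$. Its zero coordinates vanish on $Z_h$. Two coordinates with the same $b_v$ are tied on $Z_{h+1}=Z_h$, by the choice of $H_{h+1}$. Let $b^1,\dots,b^m$ be the distinct values $b_v$ in $C$. Define $\iota:\mathbb R^m\to\mathbb R^k$ by $\iota(w)_i=r_{v_i}w_j$ if $b_{v_i}=b^j$, and $\iota(w)_i=0$ if $x_{v_i}=0$. The image of ι contains $Z_h$.

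Let $K$ consist of the positive $w$ for which $\iota(w)$ lies in $Z_h$ and gives every defining form the same sign as $x_C$ does. This set contains $(b^1,\dots,b^m)$ and is open in $\iota^{-1}(Z_h)$. It is a free cone, because tied coordinates have been merged. It belongs to a finite family that depends only on Γ and ε, and $\iota(K)\subseteq R$.

Apply Proposition 3 to this family of cones, with the distinct numbers $b_v$ as both indices and values. Give $v$ the value $r_vy_{b_v}$, or 0 if $x_v=0$. For $C$ as above, let $z^C$ be the image under ι of the tuple from Proposition 3. (If $m=0$, the constraint is already satisfied.) This δ-solution has value at least $\mathrm{opt}(I)-\delta-O(\varepsilon)$, and we conclude by decreasing δ and ε. □

## 5. Finite alphabets for inequalities

Inhomogeneous solutions cannot be rescaled. Instead we perturb each variable by a small amount with a random sign, and arrange that every nearly tight inequality has a term that moves in the right direction.

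**Theorem 6.** *The conclusion of Theorem 5 also holds for languages of type (I).*

**Proof.** Let $x$ be an optimal assignment. In each satisfied constraint select one satisfied disjunct. Let $\mathrm{Aff}$ be the solvable group of maps $z\mapsto\alpha z+\alpha'$ with rational coefficients and $\alpha\ne0$.

*Removing the equations.* Write the equations of Γ as $z_i=s$ or $z_j=\gamma(z_i)$, and choose $F\subset\mathrm{Aff}$ satisfying (5) for these γ. Let $b_v$ have the law of $g(x_v)$ for uniform $g\in F$. By correlated sampling [13], the $b_v$ can be coupled so that any two differ with probability at most twice the total variation distance of their laws.

Let Σ be the finite set of all $g(s)$, where $g\in F$ and $s$ either solves a one-variable equation of Γ or is a point at which two members of $F$ agree. If $b_v\in\Sigma$, replace $v$ by the constant $x_v$. Otherwise there is a unique $g_v\in F$ with $g_v(x_v)=b_v$, and we replace $v$ by $g_v^{-1}(X_{b_v})$, where the $X_b$ are new variables. These substitutions come from a finite list.

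Selected equations in one variable become identities. Suppose $x_j=\gamma(x_i)$. Except with probability $3\varepsilon$, we have $b_i=b_j$ and $b_i\in(F\cap F\gamma)(x_i)$. Then either both variables become constants, or $g_i=g_j\gamma$. In both cases the equation becomes an identity. Fix an outcome in which this fails for weight at most $3\varepsilon$.

The selected inequalities become inequalities from a finite list, satisfied by $X_b=b$. Substitution preserves closeness. So it suffices to construct $y$ and the $z^C$ when each constraint is a single inequality $\ell\ge0$ or $\ell>0$ that is satisfied by $x$. Write $\ell(z)=a_0+\sum_ia_iz_i$ with integer coefficients.

*Heights and scales.* Now let $\mathcal L(H)$ consist of affine forms, and let $\mathcal L(H_1)$ contain all the forms $\ell$. Given $H_h$, consider the nonempty affine subspaces cut out by subsets of $\mathcal L(H_h)$. Let $\Sigma_h$ be the set of values of their constant coordinates. Two nonconstant coordinates are *tied* if $z_j=\gamma(z_i)$ on the subspace for some $\gamma\in\mathrm{Aff}$. Choose $F_h\subset\mathrm{Aff}$ satisfying (5) for all such γ. Choose $H_{h+1}\ge H_h$ so that each form

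$$z_i-s\quad(s\in\Sigma_h),\qquad g(z_i)-g'(z_j)\quad(g,g'\in F_h,\ i=j\text{ allowed})\tag{6}$$

lies in $\mathcal L(H_{h+1})$ after multiplication by a positive integer at most $H_{h+1}$. Choose $h$ uniformly from $1,\dots,\lceil k/\varepsilon\rceil$, and put $H=H_{\lceil k/\varepsilon\rceil+1}$.

Let $t$ be the family described after Corollary 4, with $N\ge2\sum_i|a_i|$ for every $\ell$. Let $\theta>0$ be a rational that is small in terms of everything chosen so far. Choose $n$ uniformly from $1,\dots,\lceil(|\mathcal L(H)|+k)/\varepsilon\rceil$, and put

$$\eta=\theta^{2n},\qquad\beta=\theta\eta,\qquad\eta'=\theta^2\eta.$$

Fix a constraint $C$. With probability at least $1-\varepsilon$, no form of $\mathcal L(H)$ has absolute value in $(\eta',\eta]$ at $x_C$, and no coordinate of $x_C$ has absolute value in $(1/\eta,1/\eta']$. Assume this, and call a form of $\mathcal L(H)$ *small* if its absolute value at $x_C$ is at most $\eta'$.

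A form of $\mathcal L(H)$ in the span of small forms has value $O(\eta')$, so it is small. In particular the constant 1 is not in this span. Hence the small forms of $\mathcal L(H_h)$ cut out a nonempty affine subspace $Z_h$. Except with probability ε, we have $Z_h=Z_{h+1}=:Z$. Then each form in (6) either vanishes on $Z$ and has absolute value at most $\eta'$ at $x_C$, or does not vanish on $Z$ and has absolute value at least $\eta/H$ at $x_C$.

*The assignment.* Call $v$ *large* if $|x_v|>1/\eta$. Call it *special* if $x_v$ is within $\eta'$ of some $s_v\in\Sigma_h$, and *generic* in the remaining case. In $C$, the special variables are exactly the constant coordinates of $Z$, and their values on $Z$ are the $s_v$.

Define $\sigma_v=\mathrm{sign}(x_v)$ for large $v$, and $\sigma_v=\mathrm{sign}(x_v-s_v)\in\{-1,0,1\}$ for special $v$. For the generic variables, cut $\mathbb R$ into cells of length β with a random offset. Order the relevant cells at random and give them independent random signs. Let $g_v\in F_h$ be such that the cell of $g_v(x_v)$ comes first. Let $\sigma_v$ be the sign of this cell times the sign of the slope of $g_v$. Put

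$$y_v=\begin{cases}\sigma_vt_v/\eta'&\text{if }v\text{ is large},\\ s_v+\beta\sigma_vt_v&\text{if }v\text{ is special},\\ \eta'\lfloor x_v/\eta'\rfloor+\beta\sigma_vt_v&\text{if }v\text{ is generic}.\end{cases}$$

These values lie in a fixed finite set of rationals.

Consider generic coordinates $i,j$ of $C$. The points $g(x_i)$ and $g'(x_j)$ lie in different cells unless $g(z_i)=g'(z_j)$ on $Z$. In that case they share a cell except with probability θ. So untied coordinates select different cells. If $z_j=\gamma(z_i)$ on $Z$, then by (5) they select the same cell, with $g_i=g_j\gamma$, except with probability $O(\varepsilon)$.

Call $C$ *good* if all the events above hold. Fix $h$, $n$, the offset and the order so that good constraints have weight $1-O(\varepsilon)$. Only the signs of the cells and the independent family $t$ remain random. In a good constraint the generic coordinates fall into groups of tied coordinates. Different groups have independent signs. Within a group, $\sigma_j/\sigma_i$ is the sign of the slope of the tie.

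*The local tuples.* Let $C$ be good. If $a_i\sigma_i>0$ and position $i$ dominates, then every partial sum of $\sum_ja_j\sigma_jt'_j$ that includes the $i$th term is at least $1/2$. We form $z^C$ by the formula for $y$, using $t'$ in place of $t$. There are four cases, according to the variables with $a_i\ne0$.

1. *Some variable is large.* Since $\ell(x_C)\ge0$, some large variable has $a_i\sigma_i>0$. Let it dominate. Then $\ell(z^C)\ge1/(2\eta')-O(1/\eta)>0$.

2. *None is large, and $\ell$ is not small.* Then $\ell(x_C)>\eta$ and $\ell(y_C)=\ell(x_C)+O(\beta)>0$. We take $z^C=y_C$.

3. *All are special, and $\ell$ is small.* Then $\ell$ vanishes on $Z$, so $\ell(x_C)=\sum_ia_i(x_i-s_i)\ge0$. If all terms are zero, then $y$ agrees with $x$ on these variables. Otherwise some $a_i\sigma_i>0$, and letting it dominate gives $\ell(z^C)\ge\beta/2$.

4. *None is large, some are generic, and $\ell$ is small.* It suffices to have a term with $a_i\sigma_i>0$, since letting it dominate gives $\ell(z^C)\ge\beta/2-O(\eta')>0$. Such a term always exists if some group has terms of both signs.

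   Otherwise, express the coordinates of each group on $Z$ through one representative. Every group that occurs in $\ell$ receives a nonzero total coefficient. But $\ell$ vanishes on $Z$. If one group occurred, it would be constant on $Z$. If two occurred, they would be tied. So at least three groups occur.

   In $z^C$, condition the signs on the event that an odd number of these groups have positive terms. This guarantees a positive term, and it does not change the law of any pair of signs.

For each fixed vector of signs, replacing $t$ by $t'$ gives a δ-close tuple. Mixing over the signs shows that $z^C$ is δ-close to $y_C$. Each good constraint is satisfied with probability at least $1-\delta$, and we conclude by decreasing δ and ε. □

## 6. Approximability of Max FLS(Γ)

Over a fixed alphabet we can use the variable folding of Raghavendra and Steurer [17].

**Proposition 7.** *Fix a language Γ, a finite $A\subset\mathbb Q$ and rational $\delta,\varepsilon>0$. There are a finite $D\subset\mathbb Q$ and a deterministic polynomial-time algorithm with the following property. If $I$ has a δ-solution over $A$ of value $c$, the algorithm finds an instance $J$ with $\mathrm{sdp}_{2\delta}(J)\ge c-\varepsilon$, and an assignment to $I$ with values in $D$ that satisfies weight at least $\mathrm{opt}(J)-\varepsilon$.*

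**Proof.** Again errors $O(\varepsilon)$ suffice. Solve the semidefinite program. Mix the result, with weight ε, with the solution given by a uniformly random assignment from $A$. All entries of the $\mu_v$ and $\lambda_C$ are then at least $\varepsilon/|A|^k$. Let κ be a sufficiently small constant. The corrections below also absorb numerical errors smaller than κ.

Map each vector $u$ to $d^{-1/2}(\langle u,\xi^1\rangle,\dots,\langle u,\xi^d\rangle)$, where the $\xi^j$ are independent vectors of 4-wise independent signs. Inner products are preserved in expectation, with variance at most $2/d$. Also give the variables pairwise independent colours from a set of constant size at least $k^2/\varepsilon$.

Keep a constraint if its variables have distinct colours and all inner products among its $k|A|$ vectors change by at most κ. For a large constant $d$, the expected weight kept is $1-O(\varepsilon)$. The sample space has polynomial size, so we can find an outcome that achieves this.

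Partition $\mathbb R^d$ into cubes of diameter κ. Merge two variables of kept constraints if they have the same colour and, for each $a\in A$, their projected vectors lie in the same cube. With normalized weights, the kept constraints form an instance $J$ with a bounded number of variables.

For each class take a representative $v^*$ and keep $\mu_{v^*}$. Orthogonalize its projected vectors and restore their lengths. To each $\lambda_C$ add, for every $i$, the product of $\mu_{v_i^*}-\mu_{v_i}$ with the uniform distribution on the other coordinates. This gives the required marginals. Because all probabilities are bounded below, these changes tend to zero uniformly with κ, and $\lambda_C$ stays nonnegative. For small κ we obtain a $2\delta$-solution of $J$ of value $c-O(\varepsilon)$.

Only finitely many sets of constraints exist on a bounded number of variables. Fix a rational solution for each feasible one, and let $D$ contain all their coordinates. Trying these solutions solves $J$ exactly. Give each variable of $I$ the value of its class, or any value in $D$ if it has no class. □

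**Theorem 8.** *Let Γ be an admissible language and let $\varepsilon>0$.*

1. *Max FLS(Γ) can be approximated within $\rho_\Gamma+\varepsilon$ by a deterministic polynomial-time algorithm that only outputs values from a finite set depending on Γ and ε.*
2. *It is NP-hard to approximate within any constant $\rho'$ with $1\le\rho'<\rho_\Gamma$.*
3. *For every fixed $c\in(0,1]$, a polynomial-time algorithm satisfies weight at least $s_\Gamma(c)-\varepsilon$ whenever $\mathrm{opt}\ge c$. It is NP-hard to distinguish $\mathrm{opt}\ge c-\varepsilon$ from $\mathrm{opt}\le s_\Gamma(c)+\varepsilon$.*

*The hardness statements rest on the Unique Games Theorem.*

**Proof.** Choose δ so small that $\mathrm{sdp}_{2\delta}(J)\le(\rho_\Gamma+\varepsilon/2)\,\mathrm{opt}(J)$ for all $J$. Take $A$ from Theorem 5 or 6, and apply Proposition 7 with error δ. The assignment satisfies weight at least

$$\frac{\mathrm{opt}(I)-2\delta}{\rho_\Gamma+\varepsilon/2}-\delta.$$

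Since $\mathrm{opt}(I)\ge c_\Gamma$, part 1 follows for small δ. If $\mathrm{opt}(I)\ge c$, then the folded instance has $\mathrm{sdp}_{2\delta}(J)\ge c-2\delta$. For small δ, Definition 3 gives $\mathrm{opt}(J)\ge s_\Gamma(c)-\varepsilon/2$. This proves the first half of part 3.

For the lower bounds, let $\varepsilon'$ be small and take $\delta\le\varepsilon'$ as in Theorem 1 for the error $\varepsilon'$. By Definition 3, some $J$ has a δ-solution of value at least $(\rho_\Gamma-\varepsilon')\,\mathrm{opt}(J)$. Since $\mathrm{opt}(J)\ge c_\Gamma$, Theorem 1 gives part 2. Likewise, some $J$ with $\mathrm{opt}(J)\le s_\Gamma(c)+\varepsilon'$ has a δ-solution of value at least $c-2\delta$. This gives the rest of part 3. □

## 7. Conclusions

Table 1 collects the results. The quantity $\omega_\Gamma$ is the guarantee of the best independent random assignment, and is defined in the appendix.

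**Table 1.** Approximation thresholds of Max FLS(Γ), assuming P ≠ NP.

| Finite language Γ | Threshold |
|---|---|
| $\ge$, $>$, $\ne$, and $=$ in at most two variables | $\rho_\Gamma$ |
| Boolean combinations of homogeneous relations | $\rho_\Gamma$ |
| Homogeneous, coefficient sums zero, each relation satisfiable by distinct values | $1/\omega_\Gamma$ |
| Satisfiable strict homogeneous inequalities, nonnegative variables | $1/\omega_\Gamma$ |
| Any other language | at least $\rho_\Gamma$ |

Linear programming solves a feasible system of inequalities exactly, using as much precision as it needs. For admissible languages, Theorem 8 shows that this precision does not improve the worst-case ratio. In the homogeneous case, bounded integers suffice to come within any given ε of the threshold.

Three questions remain. Is $\rho_\Gamma$ the threshold for all languages? Proposition A.3 shows that our finite relaxation can lose a constant on satisfiable systems of inhomogeneous equations. Can $\rho_\Gamma$ be computed from Γ to any given accuracy? Finally, how small can the alphabet be? Our proof gives no explicit bound.

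## Appendix: Three special families

Let

$$\omega_\Gamma=\inf_w\ \sup_\nu\ \sum_{R\in\Gamma}w_R\,\nu^k(R),$$

where $w$ ranges over distributions on Γ and ν over finitely supported distributions on $\mathbb R$. The first result extends the theorem of [8] on ordering constraints.

**Proposition A.1.** *Suppose that every defining form of Γ is homogeneous with coefficient sum zero, and that every relation contains a point with distinct coordinates. Then $\rho_\Gamma=1/\omega_\Gamma$, and for every $\varepsilon>0$ it is NP-hard to distinguish $\mathrm{opt}\ge1-\varepsilon$ from $\mathrm{opt}\le\omega_\Gamma+\varepsilon$.*

**Proof.** Independent random values show that $\mathrm{opt}(J)\ge\omega_\Gamma$ for every $J$. So $\rho_\Gamma\le1/\omega_\Gamma$.

Conversely, let $J$ apply a relation drawn from a nearly optimal $w$ to $k$ random distinct variables out of $n$. Comparing an assignment with its empirical distribution gives $\mathrm{opt}(J)\le\omega_\Gamma+\varepsilon/2$ for large $n$.

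Each $R$ contains a rational point $d$ with distinct coordinates, which we translate to make positive. The positive points that give the defining forms the same signs as $d$ form a cone inside $R$. It contains $(1+cd_i)_i$ for all $c>0$, so it is free. Corollary 4 gives $\mathrm{sdp}_\delta(J)\ge1-\delta$ for every δ. The claims follow from Definition 3 and Theorem 1. □

Bellec and Fritz [3] show that $\omega_\Gamma=2/3$ for the single relation $x+y>2z$. Its threshold is therefore $3/2$.

**Proposition A.2.** *The same conclusions hold for nonnegative variables if Γ consists of strict inequalities $\sum_ia_ix_i>0$, each with a positive coefficient. Here ν ranges over finitely supported distributions on $[0,\infty)$.*

**Proof.** Replace $x_i$ by $|x_i|$ to obtain a language of type (H), and use the same instance $J$. Take the family $t$ described after Corollary 4. In each constraint, let a position with a positive coefficient dominate. Again $\mathrm{sdp}_\delta(J)\ge1-\delta$. □

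For $x_1+x_2+x_3<2x_4$ with nonnegative variables, Bellec and Fritz [3] prove that $0.400695\le\omega_\Gamma\le0.417$. The threshold is the reciprocal of their constant, and lies between 2.39 and 2.50.

The last family shows that Theorem 6 cannot be extended to equations in three variables.

**Proposition A.3.** *Let $\Gamma=\{x+y+z=1,\ x+y+z=2\}$. For every finite $A\subset\mathbb R$ and $\delta>0$, there is a satisfiable instance whose δ-solutions over $A$ all have value at most $3/4+\delta$.*

**Proof.** Take a large prime $q$ such that $A$ contains none of the numbers $v/q$ with $0<v<q$. For all distinct $v_1,v_2,v_3\in\{1,\dots,q-1\}$ whose sum is divisible by $q$, impose

$$x_{v_1}+x_{v_2}+x_{v_3}=(v_1+v_2+v_3)/q.$$

The assignment $x_v=v/q$ satisfies all these equations.

Given a δ-solution of value $c$, put $\varphi_v(a)=\mathrm{sign}(a-v/q)$ and $S_v=U_v\varphi_v$. These are unit vectors. In a satisfying triple from $A$, the three deviations are nonzero and sum to zero. So the three pairwise products of their signs sum to $-1$. In any other triple they sum to at most 3. By (1),

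$$\mathbb E_C\sum_{i<j}\langle S_{v_i},S_{v_j}\rangle\le3-4c+3\delta.$$

Each pair $(v_i,v_j)$ is within $O(1/q)$ in total variation of two independent uniform variables. So the left side is at least $3\|\mathbb E_vS_v\|^2-O(1/q)$. Hence $c\le3/4+3\delta/4+O(1/q)$. □
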